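# Cycling Can Make Cone Covering Algorithms for Concave Minimization Exponentially Faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's 1964 cone covering algorithm may cycle, and most later conical algorithms were designed to exclude cycles. We show that this can have an exponential cost. We construct piecewise linear concave programs in dimension n on which Tuy's algorithm, using the standard elimination test and discarding repeated cones, proves exact optimality with O(n) cones. Every cycle-free method that starts from the same cone, subdivides simplicial subcones of it and uses the same test needs $2^{\Omega(n)}$ cones. This holds for any choice of subdivision points in the initial cone, even if cones may overlap and be reused. The same separation holds for Meyer's cone covering algorithm, for suitable choices among those it leaves open.

**Key words:** Concave minimization, Cone covering algorithm, Cycling, Lower bounds

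## 1. Introduction

Consider the problem

$$(CP)\qquad \min\{f(u)\mid u\in P\},$$

where $f$ is concave on $\mathbb R^n$ and $P$ is a polytope. Conical algorithms reduce it to a *core problem*: given $\gamma$, either find a point of $P$ with value below $\gamma$, or prove that there is none. They split cones until a linear programming test eliminates all of them.

The first such algorithm, due to Tuy [16], splits a cone at a point that may lie outside it. Zwart [17] found that a cone can then reappear among its own descendants. Bali [2] and Zwart [18] removed this possibility by keeping the subdivision point inside the cone. The resulting partitioning algorithms became the standard ones [6], and their convergence has been studied in detail [7, 8, 9].

Meyer [10] later proved that cycles do not affect the correctness of Tuy's algorithm. They were nevertheless regarded as wasted work. Meyer and Jaumard [12] avoided them by allowing cones with more than $n$ edges. Meyer [11] confined them to cones of equal value, and compared covering with partitioning: the former is easily made finite, while the latter never explores a region twice.

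This leaves a basic question. Is anything lost by forbidding cycles, if the subdivision points may be chosen in the best possible way? We prove that the loss can be exponential. On our instances Tuy's own subdivision rule, with the standard elimination test, generates $O(n)$ distinct cones, and it never has a tie to break. Every cycle-free subdivision scheme on simplicial subcones of the initial cone needs $2^{\Omega(n)}$ cones with that test. The lower bound is unconditional. It covers ω-subdivision, bisection and all their combinations, as well as cycle-free covering strategies. All results concern the exact core problem, with zero tolerance. To our knowledge, no advantage of cycling in conical algorithms was previously known.

The closest result comes from propositional logic, where Atserias and Lauria [1] showed that circular resolution can be exponentially shorter than resolution. It does not yield our theorem, because our upper bound must be attained by a prescribed linear programming rule, and our lower bound must hold for arbitrary real subdivision points. We do borrow several ideas from proof complexity: ordering principles on expanders [15], relativization followed by a random restriction [4], adversary arguments [14], and the argument behind the satisfiability coding lemma [13]. Making a pivoting rule carry out a prescribed computation is familiar for the simplex method [5].

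Section 2 recalls the basic operations. Section 3 states the algorithms and the theorems. Section 4 constructs the instances and Section 5 follows the algorithms on them. The lower bound is proved in Section 6, and Section 7 discusses the scope of the results.

## 2. Basic operations

### 2.1. INITIAL CONE

The origin $O$ is a nondegenerate extreme point of $P$ with $f(O)>\gamma$, and $K^0$ is the cone spanned by the edges of $P$ at $O$. By a *cone* we always mean a subcone of $K^0$ with $n$ linearly independent generators. In our instances every ray of $K^0$ contains exactly one point where $f=\gamma$, called its γ-extension.

### 2.2. ELIMINATION TEST

Let $h_K$ be the linear form equal to 1 at the γ-extensions of the generators of $K$, and let

$$\rho(K)=\max\{h_K(u)\mid u\in K\cap P\}.$$

The cone is *eliminated* if $\rho(K)\le1$. By concavity, $f\ge\gamma$ on $K\cap P$ in that case. This is the standard test [6, 11].

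### 2.3. SUBDIVISION

Let $K$ have generators $v^1,\dots,v^n$, and let $w=\sum_j\lambda_jv^j$ be a nonzero point of $K^0$. For each $j$ with $\lambda_j>0$, replacing $v^j$ by $w$ gives a *son* of $K$. The sons cover $K$, and they partition it when $w\in K$.

## 3. Algorithms and results

The following algorithm, which we call Algorithm T, is Tuy's algorithm with the test of Section 2.2, as discussed in [11, Section 5]. Repeated cones are discarded.

**Step 1 (initialization):** if $f<\gamma$ at an extreme point adjacent to $O$, return that point. Otherwise set $Open=Seen=\{K^0\}$.

**Step 2 (selection and test):** if $Open$ is empty, stop: $f\ge\gamma$ on $P$. Otherwise remove any cone $K$ from $Open$. If $\rho(K)\le1$, repeat Step 2.

**Step 3 (subdivision point):** find an extreme point $w$ maximizing $h_K$ over $P$. If $f(w)<\gamma$, return $w$.

**Step 4 (subdivision):** subdivide $K$ at $w$. Add the sons that are not in $Seen$ to both sets, and go to Step 2.

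This algorithm is finite and correct by the argument of [10] and [11, Theorem 1]. The reason is that for a generic point $u\in K$, the value $h_K(u)$ strictly decreases on passing to the son containing $u$. Thus the cones may cycle, but a generic point cannot follow a cycle.

Meyer's algorithm [11] takes an optimal dual solution of the program defining $\rho(K)$. This is a nonnegative combination $\Lambda(u)\le\rho(K)$ of the constraints, with $\Lambda\ge h_K$ on $K$. The subdivision point may be any extreme point $w$ of the face $P\cap\{\Lambda=\rho(K)\}$ with $h_K(w)>1$. A cone of largest value $\rho$ is processed first, and the list of processed cones is emptied whenever this value decreases.

We compare these algorithms with the following class.

DEFINITION. A *scheme* is a finite directed graph whose nodes are labelled by cones, one of them $K^0$. Each node, with cone $K$, is of one of three kinds:

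1. $K$ is eliminated, and the node has no successor;
2. its successors are labelled by the sons of $K$ for some nonzero $w\in K^0$;
3. it has one successor, whose cone contains $K$.

The scheme is *cycle-free* if the graph has no directed cycle.

A terminating run of a partitioning algorithm based on Section 2.3 gives a scheme that is a tree. A cycle-free scheme may also use overlapping cones, share a cone among many fathers, and replace a cone by a larger one. Nothing is assumed about how its subdivision points are found.

THEOREM 1. *There is a constant $c>0$ with the following property. For every sufficiently large $N$ and $n=12N+2$, there is an instance of $(CP)$ in $\mathbb R^n$ with $O(n^2)$ constraints, a piecewise linear objective, rational data of polynomial length and optimal value $-1$, such that for $\gamma=-1$:*

*(a) Algorithm T stops after generating $O(n)$ cones, and each linear program solved in Step 3 has a unique optimal solution;*

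*(b) every cycle-free scheme has at least $2^{cn}$ nodes.*

THEOREM 2. *For $n=12N+4$ and $N$ sufficiently large, there are instances of the same kind that satisfy (b), and on which Meyer's algorithm stops after $O(n)$ iterations for suitable admissible choices of the dual solutions and subdivision points.*

## 4. The instances

### 4.1. A GRAPH AND ITS LABELS

LEMMA 1. *There is $\beta>0$ such that, for every large $N$, some strongly connected loopless digraph $D$ on $\{1,\dots,N\}$ with all outdegrees 2 has the following property. If $|S|\le\beta N$, then $D-S$ has a strong component $B(S)$ with more than $N/2$ vertices.*

*Proof.* By [3], there is $\theta>0$ such that for every large $N$ some 4-regular graph on $N$ vertices has at least $\theta|Z|$ edges leaving each set $Z$ of at most $N/2$ vertices. Orient it along an Euler tour.

Suppose that all strong components of $D-S$ have at most $N/2$ vertices. Cutting a topological order of the components divides $D-S$ into sets $Z_1,Z_2$, each of size at least $N/4-|S|/2$, with no arc from $Z_2$ to $Z_1$. At most $2|S|$ arcs leave $Z_2$, and equally many enter it. Hence $4|S|\ge\theta(N/4-|S|/2)$, which is false for small $\beta$. ∎

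Note that $S\subseteq S'$ implies $B(S')\subseteq B(S)$.

Let $i_0,i_1$ be the out-neighbours of vertex $i$. We attach to $i$ six *labels*, $(i,r)$ and $(i,r,e)$ for $r,e\in\{0,1\}$. Changing the last index of a label $k$ gives its *mate* $\bar k$, and $\{k,\bar k\}$ is called a *pair*. There is one further label, 0, which has no mate. Each label $k$ has a successor pair $k^+$:

$$0^+=\{(1,0),(1,1)\},\qquad (i,r)^+=\{(i,r,0),(i,r,1)\},\qquad (i,r,e)^+=\{(i_e,0),(i_e,1)\}.$$

If $k\in j^+$ and $l\in k^+$, then $j,k,l$ are distinct, and $k,l$ lie in different pairs.

### 4.2. THE OBJECTIVE FUNCTION

The variables are $x_k$ for $k\ne0$, $y_k$ for all $k$, and $t$. There are $n=12N+2$ of them, and $K^0$ will be their nonnegative orthant. We read $x_0$ as 0. Put $\delta=10^{-6}$, $|x|=\sum x_k$, $|y|=\sum y_k$, and

$$a=t-3y_0-1000\sum_{k\ne0}y_k,\qquad \varphi=\sum_{\text{pairs}}\min\{x_k,x_{\bar k}\},\qquad L=\frac{|x|}{100}+|y|+2\delta a.$$

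We define

$$g=L-\delta\min\{a,\varphi\},\qquad f=-g,\qquad\gamma=-1.$$

The function $g$ is convex and positively homogeneous. It is at least $L-\delta a$, a form with positive coefficients in $(x,y,t)$. Consequently $h_K$ is the linear form that agrees with $g$ at the generators of $K$.

Let $\mathcal L$ consist of the linear forms

$$y_k,\qquad x_k+x_l+y_k-2y_l\quad(l\in k^+),\qquad x_l+x_{\bar l}-6y_l\quad(l\ne0).\tag{1}$$

Besides nonnegativity, the constraints of $P$ will include

$$L-\delta a\le1,\qquad\qquad L-\frac{\delta}{20}\,\ell\le1\quad(\ell\in\mathcal L).\tag{2}$$

LEMMA 2. *Every point of $K^0$ satisfying (2) has $f\ge-1$.*

*Proof.* In each pair select a label with the smaller $x$-value. Let $k$ be a selected label with least $y_k$, and let $l$ be the selected label of $k^+$. Then $x_k+x_l+y_k-2y_l\le x_k+x_l\le\varphi$. Since $\varphi\ge0$, the second constraint in (2) gives $L-\delta\varphi\le1$. Together with the first, this gives $g\le1$. ∎

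Algorithm T will prove Lemma 2 by descent. It passes from a selected label to a selected successor with smaller $y$-value, and then forgets the earlier label. Forgetting keeps the number of cones small, and it also creates the cycles.

### 4.3. CANDIDATE SUBDIVISION POINTS

Let $X_k,Y_k,T$ be the unit vectors of the coordinate system $(x,y,a)$. Then $K^0$ is generated by $T$, the $X_k$, $Y_0-3T$, and the $Y_k-1000T$ for $k\ne0$.

Give the labels distinct numbers $\iota_k\in\{1/n,\dots,(n-1)/n\}$. Table I defines vectors $v\in K^0$, called *candidates*, and thresholds $b(v)$. In it $l\in k^+$, and $X_k,U_k,U_k^*$ exist only for $k\ne0$. There is one candidate $R_l=R_{\bar l}$ for each pair.

*Table I. Candidates.*

| $v$ | $b(v)$ |
|---|---|
| $X_k$ | $-3/4-\delta\iota_k$ |
| $U_k=X_k+X_{\bar k}+2Y_k-T$ | $-1$ |
| $V_k=X_l+X_{\bar l}+Y_k-T$ | $-1$ |
| $W_{kl}=2Y_k+Y_l+6X_{\bar l}-3T$ | $-3$ |
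| $Y_k$ | $-3+\delta^2(1+\iota_k)$ |
| $R_l=X_l+X_{\bar l}+T$ | $-1+\delta^3$ |
| $U_k^*=U_k+2T$ | $-1+\delta^4$ |
| $V_k^*=V_k+2T$ | $-1+\delta^5$ |
| $G_l=Y_l+6X_{\bar l}$ | $-3+\delta^6$ |
| $W_{kl}^*=W_{kl}+3T$ | $-3+\delta^7$ |

Every candidate has $\ell(v)\ge-12$ for all $\ell\in\mathcal L$. By inspection,

$$b(v)\le a(v)\le\varphi(v),\qquad b(v)\le\ell(v)/20.\tag{3}$$

Put $d(v)=L(v)-\delta b(v)$ and $\hat v=v/d(v)$. The number $d(v)$ differs from $|x|/100+|y|$, evaluated at $v$, by at most $3\delta$. By (3), the point $\hat v$ satisfies (2).

Suppose that $T$ is a generator of $K$, and that the other generators are candidates or generators of $K^0$. We have $g(T)=L(T)$, while $g=L-\delta a$ at the other generators. Thus $h_K=L-\delta\alpha_K$, where $\alpha_K$ is the linear form in $(x,y)$ that agrees with $a$ at the generators other than $T$. It follows that

$$h_K(\hat v)=1+\delta\,\frac{b(v)-\alpha_K(v)}{d(v)}.\tag{4}$$

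We call the fraction in (4) the *score* of $v$ at $K$.

### 4.4. A FAMILY OF CONES

For a nonempty set $J$ of nonzero labels, let $I_J$ be obtained from $K^0$ by replacing $Y_k-1000T$ with $Y_k$ for every nonzero $k\notin J$. Its form $\alpha$ is $-3y_0-1000\sum_{k\in J}y_k$.

Table II lists further cones, for $k\in j^+$ and $l\in k^+$. We abbreviate $\Gamma=W_{jk}$, $U=U_k$, $V=V_k$ and $W=W_{kl}$. Each cone is obtained from the set of all unit vectors $X_\cdot,Y_\cdot,T$ by deleting those under "out" and adding those under "in". The column $\alpha_K$ is checked by evaluation at the generators.

We also use the table for $k=0$, with $\Gamma=Y_0-3T$. In that case $U,U^*,X_k,x_k$ are deleted throughout, and the steps that would insert $U$, $U^*$ or $X_k$ are skipped.

*Table II. The entry $z$: Q means that replacing the generator $z$ by the winner gives the cone Q.*

| | in | out | $\alpha_K$ | winner | sons |
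|---|---|---|---|---|---|
| A1 | $\Gamma$ | $Y_k$ | $-3y_k$ | $U$ | $X_k$: A2; $\Gamma$: E1 |
| A2 | $\Gamma,U$ | $Y_k,X_k$ | $-3y_k+5x_k$ | $V$ | $X_l$: A3, for both $l\in k^+$; $\Gamma$: E2 |
| A3 | $\Gamma,U,V$ | $Y_k,X_k,X_l$ | $-3y_k+5x_k+2x_l$ | $W$ | $Y_l$: A4; $X_{\bar l}$: B1; $\Gamma$: E4 |
| A4 | $\Gamma,U,V,W$ | $Y_k,X_k,X_l,Y_l$ | $-3y_k+3y_l+5x_k+2x_l$ | $Y_k$ | $\Gamma$: A5 |
| A5 | $U,V,W$ | $X_k,X_l,Y_l$ | $-3y_l-x_k-x_l$ | $X_k$ or $X_l$ | $U$: A6, or $V$: A7, respectively |
| A6 | $V,W$ | $X_l,Y_l$ | $-3y_l-x_l$ | $X_l$ | $V$: A1′ |
| A7 | $U,W$ | $X_k,Y_l$ | $-3y_l-x_k$ | $X_k$ | $U$: A1′ |
| B1 | $\Gamma,U,V,W$ | $Y_k,X_k,X_l,X_{\bar l}$ | $-3y_k+5x_k+\frac32x_l+\frac12x_{\bar l}$ | $Y_k$ | $\Gamma$: B2 |
| B2 | $U,V,W$ | $X_k,X_l,X_{\bar l}$ | $-x_k-\frac12x_l-\frac12x_{\bar l}$ | $X_k$ | $U$: B3 |
| B3 | $V,W$ | $X_l,X_{\bar l}$ | $-\frac12x_l-\frac12x_{\bar l}$ | $R_l$ | $V$: B4 |
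| B4 | $R_l,W$ | $X_l,X_{\bar l}$ | $\frac32x_l-\frac12x_{\bar l}$ | $G_l$ | $W$: terminal |
| E1 | $U$ | $Y_k$ | $-\frac12y_k$ | $U^*$ | $U$: terminal |
| E2 | $U,V$ | $Y_k,X_k$ | $-y_k+x_k$ | $U^*$ | $U$: E3 |
| E3 | $U^*,V$ | $Y_k,X_k$ | $-y_k+3x_k$ | $V^*$ | $V$: terminal |
| E4 | $U,V,W$ | $Y_k,X_k,X_l$ | $-\frac32y_k+2x_k+\frac12x_l$ | $U^*$ | $U$: E5 |
| E5 | $U^*,V,W$ | $Y_k,X_k,X_l$ | $-\frac32y_k+4x_k+\frac12x_l$ | $V^*$ | $V$: E6 |
| E6 | $U^*,V^*,W$ | $Y_k,X_k,X_l$ | $-\frac32y_k+4x_k+\frac52x_l$ | $W^*$ | $W$: terminal |

Here A1′ is A1 with $(j,k)$ replaced by $(k,l)$. In A5 the winner is the one with the smaller $\iota$.

PROPOSITION 1. *At each cone of Table II, the winner has positive score, strictly larger than that of every other candidate. Subdivision at the winner gives the listed sons and one more, in which $T$ is replaced.*

*The same holds at $I_J$, with winner $Y_k$ for the $k\in J$ of largest $\iota_k$. The son that keeps $T$ is $I_{J\setminus\{k\}}$, or A2 for label 0 if $J=\{k\}$.*

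*Proof.* At $I_J$, the candidates $Y_k$ with $k\in J$ have scores above 996, increasing with $\iota_k$. The other $Y_k$ have scores below 1. Every remaining candidate has $|x|\ge|y|$, so its score is below 991.

For Table II, let $b_0(v)$ be $b(v)$ with the terms in $\delta$ removed. Call $v$ *strong* if $\alpha_K(v)<b_0(v)$, and *weak* if equality holds. Both sides are multiples of $1/4$, so all other candidates have negative scores. A strong or weak candidate must involve a variable with a negative coefficient in $\alpha_K$.

No $X_k$ is ever weak. A weak candidate of type $U,V,W$ has score 0. Weak candidates in the last six rows of Table I have positive scores below $\delta$, and an earlier row beats a later one. We now examine the cones.

- **A1, A2, A3.** At A1 the strong candidates are $U$, $V$, $W_{kl}$, $W_{k\bar l}$ and their starred versions. The unstarred scores are, within $10^{-3}$, equal to $5/2.02$, $2/1.02$, $3/3.06$ and $3/3.06$. At A2 the candidates $U,U^*$ are no longer strong. At A3 only $W,W^*$ remain strong, since $\alpha_K(W_{k\bar l})=6$. A strong starred candidate loses to its unstarred version, because its numerator is larger by at most $\delta^4$ and its denominator by at least $3\delta$.
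- **A4, B1.** No candidate is strong, and $Y_k$ is the only weak candidate in its row.
- **A5, A6, A7, B2.** A candidate $X_\cdot$ whose variable has coefficient $-1$ has score above 24, decreasing with $\iota$. No $R_\cdot$ is strong. All candidates of the remaining types have $-\alpha_K(v)\le3|y|+|x|\le9|y|$, hence score below 9.
- **B3.** No candidate is strong, no $Y_\cdot$ is weak, and $R_l$ is the only weak candidate in its row.
- **B4.** No candidate is strong. The weak ones are $G_l$ and those of the form $W_{k'l}$ or $W^*_{k'l}$.
- **E1 to E6.** No candidate is strong. The weak ones are those of $U,V,W$ that are still generators, together with their starred versions.

This identifies the winners. To find the sons, put $H=2Y_j+6X_{\bar k}$, or $H=0$ if $k=0$. Then

$$\begin{aligned}
U&=2\Gamma-2H+X_k+X_{\bar k}+5T, & V&=\Gamma-H+X_l+X_{\bar l}+2T,\\
W&=2\Gamma-2H+Y_l+6X_{\bar l}+3T, & Y_k&=\Gamma-H+3T,\\
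X_k&=U-X_{\bar k}-2Y_k+T, & X_l&=V-X_{\bar l}-Y_k+T,\\
R_l&=V-Y_k+2T, & G_l&=W-2Y_k+3T.
\end{aligned}$$

These identities express the winners in the generators of the corresponding cones. In the first one, the total coefficient of $X_{\bar k}$ is $-11$. A starred winner, or the winner at $I_J$, is a generator plus a positive multiple of $T$. Reading off the positive coefficients gives the stated sons. ∎

Let $\mathcal K$ consist of the cones in Table II and the $6N$ successive cones $I_J$ obtained from $K^0$. There are $O(N)$ triples $(j,k,l)$, so $|\mathcal K|=O(n)$. For $K\in\mathcal K$ with winner $v$, put $w_K=\hat v$. By (4), $1<h_K(w_K)<2$. The sons in which $T$ is replaced will also be called *terminal*.

### 4.5. THE POLYTOPE

Let $P$ be the set of $u=(x,y,t)\ge0$ that satisfy (2) and

$$h_K(u)\pm\eta u_i\le h_K(w_K)\pm\eta\,(w_K)_i\qquad(K\in\mathcal K,\ i=1,\dots,n).\tag{5}$$

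To choose $\eta$, put $u^*=T/L(T)$. At $O$, at $u^*$, and at every candidate point $\hat v\ne w_K$, the form $h_K$ is strictly smaller than $h_K(w_K)$. Take $\eta>0$ so small that all these points satisfy the inequalities (5) for $K$ strictly. This imposes polynomially many conditions with rational data of polynomial length, so $\eta$ can be taken of polynomial length.

The set $P$ has $O(n^2)$ constraints and is bounded by the first inequality of (2). It has $O$ as a nondegenerate extreme point with cone $K^0$, and it contains $u^*$ and all points $\hat v$. Since $f(u^*)=-1$, Lemma 2 shows that the optimal value is $-1$.

Scale the constraints (2) and (5) to have right-hand side 1, and let $p$ be the maximum of their left-hand sides. Thus $P=\{u\in K^0\mid p(u)\le1\}$. Among these constraints, exactly those indexed by $\mathcal L$ are tight at $u^*$. Hence

$$p(u)=L(u)-\frac{\delta}{20}\min_{\ell\in\mathcal L}\ell(u)\quad\text{whenever the direction of $u$ is close enough to that of $T$.}\tag{6}$$

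## 5. Upper bound proofs

*Proof of Theorem 1(a).* Let $K\in\mathcal K$. Adding the two inequalities (5) for an index $i$ gives $h_K(u)\le h_K(w_K)$ on $P$, and equality forces $u_i=(w_K)_i$. Thus $w_K$ is the unique maximizer in Step 3.

Next we show that terminal cones are eliminated. It suffices to find a form in (2) that is at least $g$ at all generators, since it is then at least $h_K$ on the cone. If $T$ has been replaced, take $L-\delta a$. Otherwise we need $\ell\in\mathcal L$ with $\ell/20\le a$ at every generator other than $T$. Take

- $\ell=y_k$ for the sons of E1 and E3;
- $\ell=x_k+x_l+y_k-2y_l$ for the son of E6;
- $\ell=x_l+x_{\bar l}-6y_l$ for the son of B4.

In each case the unit vectors on which $\ell$ is positive are absent. Those of $U^*,V^*,R_l$ that are present have $a=1$ and $\ell\le3$. Those of $W^*,G_l$ that are present have $a=\ell=0$.

By Proposition 1 and induction, every cone generated by Algorithm T is in $\mathcal K$ or is a terminal son of a member of $\mathcal K$. Each is subdivided at most once, into at most four sons. ∎

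*Proof of the upper bound in Theorem 2.* Add two variables and put

$$\tilde P=\{(u,z)\ge0\mid p(u)+z_1\le1,\ p(u)+z_2\le1\},\qquad\tilde f=-g(u)-\max\{z_1,z_2\}.$$

Since $g\le p$ on $K^0$, the optimal value is again $-1$. The point $\omega=(O,1,1)$ and the points $(w_K,0,0)$ are extreme points of $\tilde P$.

For $K\in\mathcal K$ let $\Lambda=h_K/h_K(w_K)$, which is a convex combination of two scaled forms from (5). For terminal $K$ let $\Lambda$ be the eliminating form found above. In both cases

$$2\Lambda(u)+z_1+z_2\le2$$

is a nonnegative combination of the constraints of $\tilde P$, and its left-hand side is at least $h_{\tilde K}$ on $\tilde K=K\times\mathbb R^2_+$. As $h_{\tilde K}(\omega)=2$, it is an optimal dual solution and $\rho(\tilde K)=2$. Its face contains $\omega$, and also $(w_K,0,0)$ when $K\in\mathcal K$.

We may therefore subdivide $\tilde K$ at $(w_K,0,0)$ if $K\in\mathcal K$, and at $\omega$ if $K$ is terminal. In the latter case, the son that keeps the $z_i$-axis is eliminated by $\Lambda+z_i\le1$. All retained cones have value 2, so the list of processed cones is never emptied after the first iteration. Each of the $O(n)$ cones is thus processed at most once. ∎

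## 6. Lower bound proof

We test cones on points whose coordinates have very different magnitudes. On such points a cone records only order relations between coordinates. After a random restriction, the relations that matter involve few vertices of $D$. An adversary can then move from cone to cone without ever reaching an eliminated one.

Throughout this section, coordinates and supports refer to the variables $(x,y,t)$. All generators are therefore nonnegative vectors.

### 6.1. CONES AND ORDERS

Let $\pi$ be a linear order of the coordinates. Let $u_\pi(\varepsilon)$ be the point whose coordinate in position $q$ equals $\varepsilon^q$. A cone *accepts* $\pi$ if it contains $u_\pi(\varepsilon)$ for all sufficiently small $\varepsilon>0$. The *last coordinate* of a nonzero vector is the last element of its support in $\pi$.

LEMMA 3. *(a) A cone $K$ accepts $\pi$ if and only if its generators can be indexed by the coordinates so that $j$ is the last coordinate of $v^j$. This indexing is the same for all accepted orders.*

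*(b) Suppose that $K$ accepts $\pi$, and let $j$ be the last coordinate of a subdivision point $w$. Then replacing $v^j$ by $w$ gives a son of $K$, and this son accepts $\pi$.*

*Proof.* Number the coordinates by their positions in $\pi$. Suppose $u_\pi(\varepsilon)=\sum_v\nu_vv$ with all $\nu_v\ge0$. A generator $v$ with last coordinate $j$ has $\nu_v\le\varepsilon^j/v_j$. If some $i$ were the last coordinate of no generator, coordinate $i$ of the sum would be $O(\varepsilon^{i+1})$, a contradiction. So the required indexing exists.

Conversely, such an indexing makes the generator matrix triangular with positive diagonal. Back substitution gives $\nu_{v^j}=\varepsilon^j(1/v^j_j+O(\varepsilon))>0$. The determinant expansion of this matrix has only one nonzero term, so there is only one indexing with $v^j_j>0$ for all $j$. This proves (a).

For (b), triangularity shows that the coefficient of $v^j$ in $w$ is $w_j/v^j_j>0$. The corresponding son satisfies the criterion in (a). ∎

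If $K$ accepts some order, call $(i,j)$ a *relation* of $K$ when $i\ne j$ and $v^j_i>0$. By Lemma 3, $K$ accepts an order exactly when $i$ precedes $j$ for every relation $(i,j)$.

### 6.2. THE ORDERS USED BY THE ADVERSARY

A *restriction* $\xi$ assigns a value $\xi_i=(r_i,e_i)\in\{0,1\}^2$ to each vertex $i$ of $D$. It divides the labels at $i$ into three classes:

- $(i,r_i)$ and $(i,1-r_i,e_i)$ are *fixed*;
- their mates are *rejected*;
- $(i,r_i,0)$ and $(i,r_i,1)$ are *free*.

The two free labels and $(i,r_i)$ are also called *live*.

A *configuration* $\tau$ consists of a linear order of the vertices and a pointer $\tau(i)\in\{0,1\}$ at each vertex. The last vertex is the *root*, and we require every other vertex $i$ to precede its out-neighbour $i_{\tau(i)}$. Configurations exist because $D$ is strongly connected. The free label $(i,r_i,\tau(i))$ is called *chosen*.

The order $\pi(\xi,\tau)$ lists the coordinates by levels.

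| Level | Coordinates |
|---|---|
| 0 | $t$, then $y_0$ |
| 1 | $x_k$ for rejected $k$ |
| 2 | $y_k$ for $k=(i,1-r_i,e_i)$ |
| 3 | $x_k$ for free, unchosen $k$ |
| 4 | $y_k$ for live $k$ |
| 5 | $y_k$ for rejected $k$ |
| 6 | $x_k$ for chosen $k$ |
| 7 | $x_k$ for fixed $k$ |

Level 4 follows the vertex order of $\tau$, and at each vertex lists $(i,r_i)$, $(i,r_i,0)$, $(i,r_i,1)$ in that order. Within each other level we use one fixed order of all coordinates. The sizes of the levels do not depend on $\xi$ or $\tau$.

A *move on* a vertex set $M$ changes one configuration into another by placing the vertices of $M$ at the end, in any order, and possibly changing their pointers. The other vertices keep their pointers and their relative order.

Suppose that $|S|\le\beta N$ and that the root lies in $B(S)$. Then

$$\text{any vertex of $B(S)$ can be made the root by a move on a set disjoint from $S$.}\tag{7}$$

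Indeed, take a directed path in $B(S)$ from the old root to the new one. Place its vertices at the end in path order, and direct their pointers along the path.

### 6.3. SENSITIVE VERTICES

A relation of $K$ is *fatal* for $\xi$ if it is violated by $\pi(\xi,\tau)$ for every $\tau$. This depends only on the values of $\xi$ at the vertices, at most two, to which its coordinates belong.

We say that $K$ *survives* $\xi$ if it accepts some $\pi(\xi,\tau)$. In that case no relation is fatal. A vertex $i$ is then *sensitive* if changing $\xi_i$ alone can make a relation fatal. Let $S(K)$ be the set of sensitive vertices.

LEMMA 4. *Suppose that $K$ accepts $\pi(\xi,\tau)$, and that $\tau'$ results from $\tau$ by a move on a set $M$ disjoint from $S(K)$. Then $K$ accepts $\pi(\xi,\tau')$.*

*Proof.* Otherwise some relation $(q,q')$ has $q$ before $q'$ under $\tau$, and $q'$ before $q$ under $\tau'$. Both coordinates then lie in levels 3 to 6, whose union does not depend on the configuration. One of the following cases occurs. In each we find a sensitive vertex of $M$, which is a contradiction.

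*Case 1: $q'=x_k$ for a free label $k$ at a vertex $i\in M$.* Change $\xi_i$ so that $k$ is rejected, which puts $q'$ at level 1. If $q$ belongs to another vertex, it stays in levels 3 to 6. If it belongs to $i$, it is a $y$-coordinate or $x_{\bar k}$, and its new level is at least 2. The relation becomes fatal.

*Case 2: $q=x_k$ for a free label $k$ at a vertex $i\in M$.* Change $\xi_i$ so that $k$ is fixed, which puts $q$ at level 7. As in Case 1, $q'$ belongs to another vertex, is a $y$-coordinate, or is $x_{\bar k}$. Its new level is at most 6, and the relation becomes fatal.

*Case 3: neither of the above holds.* Then both coordinates keep their levels under the move. Their order can change only if both are at level 4, at different vertices, and the vertex $i$ of $q$ is in $M$. Change $\xi_i$ so that the label of $q$ is rejected. Then $q$ is at level 5, and the relation becomes fatal. ∎

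LEMMA 5. *If $K$ accepts $\pi(\xi,\tau)$ and the root of $\tau$ is not sensitive, then $K$ is not eliminated.*

*Proof.* Flip the pointer of the root to obtain $\tau'$. By Lemma 4, $K$ also accepts $\pi(\xi,\tau')$. Let $u,u'\in K$ be the two corresponding points for small $\varepsilon$, and let $s$ be the number of coordinates in levels 0 to 5. We claim that

$$\ell(u+u')\ge\varepsilon^s/2\qquad\text{for all }\ell\in\mathcal L.\tag{8}$$

All $y$-coordinates are at least $\varepsilon^s$, which settles the forms $y_k$. Each other form in (1) has a single negative term, a multiple of $y_l$. Its value in one of the two orders is at least $\varepsilon^s/2$ as soon as one of its positive variables precedes $y_l$.

For $x_l+x_{\bar l}-6y_l$ this always happens. Either one of $x_l,x_{\bar l}$ is at level 1, or one is at level 3 and $y_l$ is at level 4.

For $x_k+x_l+y_k-2y_l$ it happens if $k=0$, or if $k$ or $l$ is rejected. In the remaining cases $l$ is live, and:

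- if $k$ is fixed, then $y_k$ precedes $y_l$;
- if $k$ is free and unchosen, then $x_k$ precedes $y_l$;
- if $k$ is chosen at a vertex other than the root, then $y_k$ precedes $y_l$.

Only the chosen label $k$ of the root is left. There the negative term is of level 4, whereas in the other order the value of the form is dominated by $x_k$ at level 3. This proves (8).

Since $t$ comes first in both orders, the direction of $u+u'$ tends to that of $T$. By (6) and (8),

$$p(u+u')\le L(u+u')-\delta\varepsilon^s/40.$$

Now write $u=\sum_j\nu_jv^j$. Every pair has an $x$-coordinate at level 6 or 7. Hence $\varphi(v^j)=0$ when $j$ lies in levels 0 to 5. For the other $j$ we have $\nu_j=O(\varepsilon^{s+1})$. As $g\ge L-\delta\varphi$,

$$h_K(u)=\sum_j\nu_jg(v^j)\ge L(u)-O(\varepsilon^{s+1}).$$

The same holds for $u'$. Thus $h_K(u+u')>p(u+u')$ for small $\varepsilon$, and the point $(u+u')/p(u+u')$ of $K\cap P$ shows that $\rho(K)>1$. ∎

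### 6.4. A RANDOM RESTRICTION

LEMMA 6. *Let $\kappa\ge1$ be an integer, and consider a scheme with fewer than $\frac14(4/3)^\kappa$ nodes. There is a restriction $\xi$ such that:*

*(a) every surviving cone $K$ of the scheme has $|S(K)|<2\kappa$;*

*(b) for every subdivision point $w$ of the scheme, there is a set $S(w)$ of fewer than $2\kappa$ vertices such that moves on sets disjoint from $S(w)$ do not change the last coordinate of $w$.*

*Proof.* Choose the $\xi_i$ independently and uniformly.

(a) Fix a cone that accepts some order, and reveal $\xi_1,\dots,\xi_N$ in turn. Call step $i$ *risky* if, given the earlier values, some value of $\xi_i$ makes fatal a relation that involves vertex $i$ and no later vertex. A risky step produces a fatal relation with conditional probability at least $1/4$. So the probability of at least $\kappa$ risky steps and no fatal relation is at most $(3/4)^\kappa$. The same bound holds when the values are revealed in reverse order.

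A relation that makes $i$ sensitive involves at most one other vertex. Hence every sensitive vertex is risky in at least one of the two orders. The cone therefore violates (a) with probability at most $2(3/4)^\kappa$.

(b) Let $S_x$ and $S_y$ be the sets of vertices that have, respectively, an $x$-coordinate or a $y$-coordinate in the support of $w$. Each nonzero label is fixed with probability at least $1/4$, and rejected with probability at least $1/4$. Except with probability at most $2(3/4)^\kappa$, both of the following hold:

- if $|S_x|\ge\kappa$, the support meets level 7;
- if $|S_y|\ge\kappa$, the support meets level 5.

Let $S(w)$ be the union of those among $S_x,S_y$ that have fewer than $\kappa$ elements, and consider a move avoiding $S(w)$. If $|S_x|\ge\kappa$, the last coordinate lies at level 7 and does not change. Otherwise all coordinates of the support keep their levels, so only their order within level 4 could change. If $|S_y|<\kappa$, that order is unchanged. If $|S_y|\ge\kappa$, it does not affect the last coordinate.

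A union bound over the nodes completes the proof. ∎

### 6.5. THE ADVERSARY

*Proof of Theorem 1(b).* Put $\kappa=\lfloor\beta N/6\rfloor$. We show that every scheme with fewer than $\frac14(4/3)^\kappa$ nodes has a directed cycle. Take $\xi$ from Lemma 6. Call a node *safe* if its cone $K$ accepts $\pi(\xi,\tau)$ for some configuration $\tau$ with root in $B(S(K))$.

The cone $K^0$ has no relations, so its node is safe. By Lemma 5, the cone of a safe node is not eliminated. We claim that every safe node has a safe successor.

Suppose first that its cone $K$ is subdivided at $w$. Put $S_1=S(K)\cup S(w)$. By (7) and Lemma 4, we can move the root into $B(S_1)\subseteq B(S(K))$ while keeping the order accepted by $K$. Let $j$ be the last coordinate of $w$ in the new order, and let $K'$ be the son in which $w$ replaces $v^j$. By Lemma 3(b), $K'$ survives.

Put $S_2=S_1\cup S(K')$, so that $|S_2|<6\kappa\le\beta N$. By (7), a move avoiding $S_1$ takes the root into $B(S_2)$. After this move, $K$ still accepts the order and the last coordinate of $w$ is still $j$. Hence the same son $K'$ accepts it. Since $B(S_2)\subseteq B(S(K'))$, this son is safe.

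If instead the node has a single successor $K'\supseteq K$, then $K'$ accepts every order that $K$ accepts. A move avoiding $S(K)$ takes the root into $B(S(K)\cup S(K'))$, so this successor is safe.

The finite graph thus contains an infinite directed walk, and hence a cycle. Since $\kappa=\Omega(n)$, the theorem follows. ∎

*Proof of the lower bound in Theorem 2.* Append $z_1,z_2$ to level 7, as coordinates belonging to no vertex. Only Lemma 5 involves the objective and the constraints. In its proof, $-\tilde f\ge L-\delta\varphi$ still holds on the orthant, and $p$ is increased by $\max\{z_1,z_2\}=O(\varepsilon^{s+1})$. Its conclusion is unchanged, and the rest of the argument applies as it stands. ∎

## 7. Discussions

For large $n$, the runs described in Section 5 must contain cycles, since they are too small to be cycle-free. If repeated cones were not discarded, Tuy's algorithm would run forever on these instances. The two remedies for this behave very differently. Detecting repeated cones gives a proof of optimality with $O(n)$ cones. Changing the subdivision points so that no cycle occurs requires exponentially many, however the points are chosen in $K^0$.

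The advantage cannot be explained by overlapping or by reusing cones, since cycle-free schemes may do both. A cycle-free scheme must make progress along every path of cones. Meyer's convergence argument needs progress only along the path followed by each generic point. Theorem 1 shows that the second requirement can be exponentially cheaper to meet.

The results have definite limits. The lower bound concerns a given origin and the test of Section 2.2, and hence also any weaker test. It does not cover restarts from other extreme points, added cuts, or the cones with more than $n$ edges of [12]. The upper bound in Theorem 1 uses the standard test, not the weaker test of Tuy's original paper. Theorem 2 asserts that a short admissible run of Meyer's algorithm exists, not that all its runs are short.

Finally, the proof uses points whose coordinates have arbitrarily different magnitudes, and therefore depends on zero tolerance. We do not know whether a comparable separation holds for a fixed positive tolerance, or for strictly concave objectives.
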